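# Proxy Controls Without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy control methods require the researcher to label each proxy as a negative control treatment or a negative control outcome. We study the linear model with $p$ proxies and $r$ confounders when a valid labelling exists but is unknown, and errors may be correlated within each group. If it is known that $r<p/2$, the treatment effect is generically identified without labels. At $r=p/2$ it is not. Existing selection methods based on second moments test for rank deficiency. With balanced groups, any such method needs exponentially many tests in $r^2/p$, and this order of the exponent is attainable. Our main result is a polynomial-time estimator that passes this barrier and allows $r$ to be a small constant fraction of both $p$ and the sample size $n$. It assumes that each group holds a fixed share of the proxies, and that the loadings are centered Gaussian, drawn independently of the error covariance, and dominate that covariance in operator norm. No sparsity, sign or separation condition is placed on the within-group correlations. With sub-Gaussian confounders, and errors that are independent of them and have bounded fourth moments, the estimator attains the root-$n$ rate outside a set of loadings of exponentially small probability.

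## 1 Introduction and Related Literature

Noisy measurements of unobserved confounders can identify a causal effect if they come in two groups. Given the confounders, the negative control treatments may be related to each other and to the treatment. The negative control outcomes may be related to each other and to the outcome. No other dependence is allowed. The idea goes back to Griliches (1977), and was developed by Kuroki and Pearl (2014) and Miao, Geng and Tchetgen Tchetgen (2018).

Deaner (2021) proposes this approach for data with many covariates. He shows that surplus proxies give the covariance between the groups a low rank, equal to the number of confounders, and he uses this to reduce the dimension of the nuisance parameters. The two groups are taken as given. With hundreds of covariates this is demanding, because the researcher must know which side each one belongs on.

We ask whether the low-rank structure can replace that knowledge. There are $2^p$ labellings, so the question concerns computation as well as identification. We keep the feature that separates proxy controls from classical factor analysis: every pair of errors within a group may be correlated.

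The closest earlier work selects proxies by testing rank constraints. Kummerfeld, Lim and Shi (2024) use tetrad tests with a single confounder. Xie et al. (2024) allow a known number of confounders and search over sets of proxies whose size grows with that number. They also give a method based on non-Gaussianity. Unlike us, these authors do not require every candidate to be a valid proxy. Xie et al. use spare proxies for identification and show that rank constraints cannot validate a single pair. Our identification result is a sharp counterpart for the present model. Yu, Shi and Tchetgen Tchetgen (2025) and Rakshit, Shi and Tchetgen Tchetgen (2025) allow invalid proxies, but begin from candidates with assigned roles.

Principal components need no labels. However, the standard root-$n$ theory has a fixed number of factors and requires $\sqrt n/p\to0$ (Bai and Ng, 2006). Robust principal components separate a low-rank matrix from a sparse one (Candès et al., 2011). Guarantees for arbitrary errors tolerate a fraction of order $1/r$ of each row (Hsu, Kakade and Zhang, 2011), and guarantees for dense errors rely on random signs (Ganesh et al., 2010). In our model half or more of the entries can be contaminated, with arbitrary signs, and the low-rank component need not be identified at all.

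We make three contributions.

1. For generic parameters, $2r+1$ unlabelled proxies identify the effect among models with fewer than $p/2$ confounders, and $2r$ proxies do not (Theorem 1).
2. With balanced groups, polynomially many rank tests can find a valid labelling if and only if $r=O(\sqrt{p\log p})$ (Theorem 2).
3. Under random loadings that dominate the errors, a polynomial-time estimator works for $r$ up to a constant fraction of $p$, whatever the pattern of dependence within groups. Under further sampling conditions it attains the root-$n$ rate, with no condition on $\sqrt n/p$ (Theorem 3).

The third is the main result. We know of no earlier polynomial-time guarantee for unlabelled proxies with dense dependence and a growing number of confounders.

## 2 Model and Identification

We observe a scalar treatment $X$, an outcome $Y$ and proxies $P\in\mathbb R^p$. All variables have mean zero, and any observed controls have been partialled out. Potential outcomes are $Y(x)=\beta x+U$, so
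$$Y=\beta X+U. \tag{1}$$
The confounders $W\in\mathbb R^r$, with $r\ge1$, have identity covariance. Linear projection on $W$ gives
$$P=\Lambda W+e_P,\qquad X=g'W+e_X,\qquad U=a'W+e_U. \tag{2}$$
Let $\lambda_j'$ be row $j$ of $\Lambda$. Let $\Omega$ be the covariance of $(e_P,e_X,e_U)$, $\Psi$ that of $e_P$, and $\Sigma$ that of $(P,X,Y)$. Subscripts select rows and columns, and $AX$ stands for $A\cup\{X\}$.

**Assumption 1.1 (Exclusion restrictions with unknown labels).** There is a partition of $[p]=\{1,\dots,p\}$ into $Z$ and $V$ such that $(e_Z,e_X)$ is uncorrelated with $(e_V,e_U)$.

**Assumption 1.2 (Both groups are informative).** $X$ has positive variance, and the partial covariance of $P_Z$ and $P_V$ given $X$ has rank $r$.

These conditions follow from those of Deaner (2021), except that $(Z,V)$ is now unknown. For sets of proxies $A$ and $B$, consider the moment condition
$$\mathbb E\big[(P_A',X)'(Y-bX-\xi'P_B)\big]=0. \tag{3}$$
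We call $(A,B)$ *valid* if $\beta$ is the only $b$ for which (3) has a solution $\xi$. The assumptions give
$$\operatorname{rank}\Sigma_{ZX,V}=r,\qquad \operatorname{rank}\Sigma_{ZX,VX}=\operatorname{rank}\Sigma_{ZX,VXY}=r+1, \tag{4}$$
and $(Z,V)$ is valid.

A property is *generic* if, for fixed labels and $r$, it holds for Lebesgue-almost all $(\beta,\Lambda,g,a,\Omega)$. Here $\Omega$ ranges over the positive definite matrices allowed by Assumption 1.1.

**Theorem 1.** *Suppose Assumption 1.1 holds with $|Z|,|V|\ge r$. Generically, Assumption 1.2 holds and so do the following.*

*i. Let $p\ge2r+1$. Any model that satisfies Assumptions 1.1 and 1.2, has $r'<p/2$ confounders and generates $\Sigma$ has treatment effect $\beta$. Moreover, $r'-r$ equals the number of proxies that it labels differently from $(Z,V)$.*

*ii. Let $p=2r$. Every labelling with two groups of size $r$ belongs to a model that satisfies Assumptions 1.1 and 1.2 and generates $\Sigma$. For every such labelling other than $(Z,V)$, the treatment effect in that model differs from $\beta$.*

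Thus the labels are worth exactly one proxy. A mislabelled proxy acts as one more confounder, so the true labelling is the unique one with the fewest confounders.

### 2.1 Discussion

The count $2r+1$ also appears in the sufficient condition of Anderson and Rubin (1956) for factor analysis with uncorrelated errors. In our model $\Lambda\Lambda'$ is not identified when $\Omega$ is positive definite. For $t$ near one, we can multiply $(\Lambda_Z,g)$ by $t$, divide $(\Lambda_V,a)$ by $t$, and absorb the change into $\Omega$.

Theorem 1 cannot hold at every parameter value. Fix any $\Lambda$ with $\Lambda_Z$ and $\Lambda_V$ of rank $r$, and a small $h\ne0$. Take $\beta=0$, $g=0$ and $a=h$. Let $\Omega$ be the identity, except that $\operatorname{Cov}(e_Z,e_X)=\Lambda_Zh$. The same $\Sigma$ arises with the labels exchanged, $g=a=h$ and $\beta=-\|h\|^2$. In this example the error covariance imitates the loadings. Section 4 excludes this by drawing the loadings independently of $\Omega$.

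## 3 Estimation

### 3.1 Selection by Rank Tests

A *rank test* names a submatrix of $\Sigma$ and receives its exact rank. Tests of vanishing tetrads and of vanishing partial correlations are special cases.

**Theorem 2.** *i. Draw the labels by independent fair coins, and then draw the parameters from any density. An adaptive, randomized procedure that accesses $\Sigma$ only through $q$ rank tests returns a valid pair with probability at most*
$$2(q+1)\exp(-2r^2/p).$$
*ii. Let $d=\min(|Z|,|V|)\ge r+3$. For generic parameters, a procedure that does not know $r$ recovers $(Z,V)$ using, in expectation, at most*
$$(p+1)^2\exp\{2(r+2)^2/(d-1)\}+p+1$$
*rank tests.*

When $r$ is proportional to $p$, exponentially many tests are needed even without sampling error. The argument adapts the oracle bounds of Svitkina and Fleischer (2011) for submodular cuts. To do better, a method must use the sizes of the covariances.

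### 3.2 Estimation by Least Absolute Deviations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. $L^+$ is the pseudo-inverse of $L$. The inputs $S,x,y,q_X,q_Y$ are the sample or population means of $PP'$, $PX$, $PY$, $X^2$ and $XY$. Algorithm 1, given in full in Appendix A, has four steps.

1. Starting from principal components, lower $\|S-L\|_1$ over rank-$r$ matrices $L$ by a sequence of convex programs.
2. Check whether the large entries of $S-L$ form two diagonal blocks.
3. If they do, use the blocks as provisional groups. Discard proxies until the covariance between the groups has rank $r$, up to sampling error.
4. Regress $x$ and $y$ on the fitted low-rank matrix by least absolute deviations, and solve for $\beta$.

Step 1 cannot always recover $\Lambda\Lambda'$, since that matrix is not identified. The key fact is that it can fail in only one way. If its error is larger than the sampling noise, the error is concentrated within the two groups. Random loadings keep $\Psi$ from cancelling this error, so the residuals are large within groups and small between them. Step 1 therefore either recovers the low-rank component or reveals nearly all the labels.

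Several ingredients are borrowed. Step 1 is a prox-linear method (see Charisopoulos et al., 2021). Step 3 is a filter in the spirit of Diakonikolas et al. (2019). Step 4 uses $\ell_1$ decoding (Candès and Tao, 2005) and the tolerance of robust regression to outliers that are independent of the design (d'Orsi, Novikov and Steurer, 2021). Lemma 3, on which the analysis rests, is a real $\ell_1$ analogue of the robustness of tensor product codes (Ben-Sasson and Sudan, 2006).

## 4 Consistency and Rates

Fix $\alpha\in(0,1/2]$ and $K\ge1$.

**Assumption 4.1 (Groups and loadings).** i. Assumption 1.1 holds with $|Z|,|V|\ge\alpha p$. ii. The labels and $\Omega$ are fixed, and the $\lambda_j$ are independent draws from $N(0,\Gamma)$, where the eigenvalues of $\Gamma$ lie in $[1/K,K]$. iii. $\|g\|,\|a\|\le K$ and $1/K\le\operatorname{Var}(e_X)\le K$.

**Assumption 4.2 (Sampling).** Given the parameters, the $n$ observations are independent and identically distributed. $W$ has sub-Gaussian norm at most $K$ and is independent of the errors. $\mathbb Ee_X^4,\mathbb Ee_U^4\le K$, and $\mathbb Ee_j^4\le\sigma^4$ for each proxy $j$, where $\sigma\ge1$.

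The parameters $g$, $a$ and $\beta$ may depend on $\Lambda$. This matters because $g$ and $a$ do so when proxies affect the treatment or the outcome directly. The proxies are measured in units that make the loadings of order one, and $\sigma$ is the size of their errors in those units.

**Theorem 3.** *There are positive constants $c,C,\delta$, depending only on $\alpha$ and $K$, with the following property. Suppose Assumption 4.1 holds and*
$$r\le cp,\qquad \|\Psi\|\le cp.$$
*For all $\Lambda$ outside a set of probability at most $Ce^{-cp}$, the output $\hat\beta$ of Algorithm 1 with tolerance $\nu\in(0,c]$ satisfies the following.*

*i. With population moments as inputs, $|\hat\beta-\beta|\le C\nu$ with probability at least $1-Ce^{-cp}$.*

*ii. Suppose Assumption 4.2 also holds. Let $\varepsilon\in(0,1)$, $\sigma^2r\le c\varepsilon n$ and $\nu\ge C\sigma^2/\sqrt{\varepsilon n}$. With sample moments as inputs, $|\hat\beta-\beta|\le C\nu$ with probability at least $1-\varepsilon-Ce^{-cp}-Ce^{-cn}$.*

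*Given its inputs, the algorithm runs in time polynomial in $p$ and $1/\nu$.*

For bounded $\sigma$, the smallest permitted tolerance gives an error of order $n^{-1/2}$. This is the rate available to a researcher who knows the labels, or who observes $W$. It holds with $r$ proportional to $\min(n,p)$, and $p$ may be much larger or much smaller than $n$. If instead $\sigma^2$ is of order $r$, so that each proxy has a fixed signal-to-noise ratio, the bound is of order $r/\sqrt n$.

The constants are uniform over $\Omega$. Errors within a group may be uncorrelated, densely correlated, or correlated at many different scales. The labels themselves need not be identified. The hard instances of Theorem 2.i can be drawn so that they meet the conditions of Theorem 3 with high probability. The gap between Algorithm 1 and rank testing is therefore exponential.

## 5 Conclusion

In the linear model, surplus proxies can stand in for knowledge of which proxies are which. One spare proxy gives generic identification. With random loadings that dominate the errors, a constant multiple of $r$ proxies permits estimation in polynomial time, although rank tests would take exponential time.

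Our constants are conservative, and we have not studied the algorithm numerically or derived a limiting distribution. We do not know whether polynomial time is possible for $r$ close to $p/2$, or for $r$ proportional to $p$ under genericity alone.

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Third Berkeley Symposium*.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*.

Ben-Sasson, E. and Sudan, M. (2006). Robust locally testable codes and products of codes. *Random Structures & Algorithms*.

Candès, E., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *Journal of the ACM*.

Candès, E. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*.

Charisopoulos, V., Chen, Y., Davis, D., Díaz, M., Ding, L. and Drusvyatskiy, D. (2021). Low-rank matrix recovery with composite optimization. *Found. Comput. Math.*

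Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.*

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

Ganesh, A., Wright, J., Li, X., Candès, E. and Ma, Y. (2010). Dense error correction for low-rank matrices via principal component pursuit. *ISIT*.

Griliches, Z. (1977). Estimating the returns to schooling: some econometric problems. *Econometrica*.

Hsu, D., Kakade, S. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*.

Kummerfeld, E., Lim, J. and Shi, X. (2024). Data-driven automated negative control estimation (DANCE). *JMLR*.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.

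Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.

Rakshit, P., Shi, X. and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*.

Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, F., Chen, Z., Luo, S., Miao, W., Cai, R. and Geng, Z. (2024). Automating the selection of proxy variables of unmeasured confounders. *ICML*. arXiv:2405.16130.

Yu, M., Shi, X. and Tchetgen Tchetgen, E. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.

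## Appendix A: Algorithm 1

The tuning parameters are $\alpha$, $\delta$ and $\nu$. Put $\eta=\delta^{1/13}$. If any step is undefined, return zero.

**Step 1 (Fit).** Let $r$ be the number of singular values of $S$ above $\sqrt\delta\,p$, and let $L$ be the best rank-$r$ approximation of $S$. To within $\nu p^2$, minimize
$$\|S-L-T_1-T_2\|_1+\sqrt\delta\,\|T_2\|_1 \tag{5}$$
over $T_1$ with columns in $\operatorname{col}(L)$ and $T_2$ with rows in $\operatorname{row}(L)$, subject to
$$\|T_1\|,\|T_2\|\le\delta^{2/3}p,\qquad \|S-L-T_1-T_2\|\le3\delta p.$$
Put $L_{\rm new}=L+T_1+T_2+T_2L^+T_1$. If $\|S-L_{\rm new}\|_1\le\|S-L\|_1-\nu p^2$, replace $L$ by $L_{\rm new}$ and solve (5) again. Otherwise keep $L$.

**Step 2 (Search for blocks).** For $\tau\ge\nu\delta^{-1/4}$ let $G_\tau=\{(i,j):|S_{ij}-L_{ij}|>\tau\}$. These sets are nested, and there are at most $p^2+1$ of them. Say that $G_\tau$ *passes* if, for some $i$, the set $A=\{j:(i,j)\in G_\tau\}$ and its complement $B$ satisfy two conditions:

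- $|A|,|B|\ge\alpha p/2$.
- $G_\tau$ differs from $(A\times A)\cup(B\times B)$ in at most $\eta p^2$ pairs.

If none passes, put $A=B=[p]$ and go to Step 4. Otherwise take $(A,B)$ from the smallest $G_\tau$ that passes.

**Step 3 (Trim).** Let $L$ be the best rank-$r$ approximation of $S_{AB}$, and put $R=S_{AB}-L$. If $\|R\|_F>8\nu p$, draw $(i,j)$ with probability proportional to $R_{ij}^2$, delete $i$ from $A$ and $j$ from $B$, and repeat this step.

**Step 4 (Solve).** Let $\hat x$ minimize $\|x_B-z\|_1$ over $z\in\operatorname{row}(L)$. Put
$$b(z)=(q_Y-\hat x'L^+z)/q_X,$$
and let $\hat y$ minimize $\|y_A-b(z)x_A-z\|_1$ over $z\in\operatorname{col}(L)$. The *score* of a fit is its $\lceil\alpha p/6\rceil$-th smallest absolute residual. Repeat both fits with $(B,A,L')$ in place of $(A,B,L)$. Return $\hat\beta=b(\hat y)$ from the orientation in which the larger of the two scores is smaller.

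## Appendix B: Proofs

### B.1 Identification and rank tests

Count $X$ as a member of $Z$, and $Y$ or $U$ as a member of $V$. Write $A_Z=A\cap Z$ and $A_V=A\cap V$. Let $\Sigma^0$ be the covariance of $(P,X,U)$. The next lemma is a case of trek separation (Sullivant, Talaska and Draisma, 2010). We prove it directly.

**Lemma 1.** *Generically, for all sets of variables $A$ and $B$,*
$$\operatorname{rank}\Sigma^0_{AB}=\min\big\{|A|,\ |B|,\ r+\min(|A_Z|,|B_Z|)+\min(|A_V|,|B_V|)\big\},$$
*and the corresponding submatrix of $\Sigma$ has at least this rank.*

*Proof.* The upper bound holds because $\Sigma^0-\Omega$ has rank at most $r$ and $\Omega$ is block diagonal.

For the lower bound, match each element of $A\cap B$ with itself. Then match as many further elements of $A$ and $B$ as possible within groups, and finally up to $r$ pairs across groups. The size of the matching is the stated minimum.

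Take $\beta=0$. Let $\Sigma$ be the identity plus $vv'$ for each matched pair of distinct elements, where $v$ is the indicator of the pair. Pairs within a group are placed in $\Omega$, and each other pair uses one confounder. The matched submatrix is the identity. Its determinant is thus a nonzero polynomial in the parameters, for both $\Sigma^0$ and $\Sigma$. ∎

**Proof of Theorem 1.** Lemma 1 gives $\operatorname{rank}\Sigma_{ZX,VX}=r+1$, which is Assumption 1.2.

*Part i.* Let the other model have labels $(A,B)$. Put
$$m=r+\min(|A_Z|,|B_Z|)+\min(|A_V|,|B_V|),$$
$$\epsilon_1=1\{|A_Z|<|B_Z|\},\qquad \epsilon_2=1\{|B_V|<|A_V|\}.$$
Columns $X,Y$ span the same space as columns $X,U$. So (4) for the other model and Lemma 1 give
$$r'=\min(|A|+1,|B|,m+\epsilon_1)=\min(|A|,|B|,m)=\min(|A|,|B|+1,m+\epsilon_2).$$
If $|B|\ge|A|$, then $|B|>r'$, and the first two expressions force $m=r'$ and $\epsilon_1=0$. Then $|A_Z|\ge|B_Z|$, so $|A_V|\le|B_V|$ and $\epsilon_2=0$. If $|A|>|B|$, the last two expressions give the same conclusions. Hence $r'=r+|B_Z|+|A_V|$.

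Lemma 1 now gives $\operatorname{rank}\Sigma^0_{AX,BU}\le m+\epsilon_1+\epsilon_2=r'=\operatorname{rank}\Sigma_{AX,B}$. Thus $b=\beta$ solves (3) for $(A,B)$. The only solution is the effect in the other model.

*Part ii.* Let $|A|=|B|=r$. By Lemma 1, $\Sigma_{AX,BX}$ is nonsingular, so (3) has a unique solution $(b,\xi)$. Let $W^*$ be the linear projection of $P_B$ on $(P_A,X)$. It has nonsingular covariance. Both $P_B-W^*$ and $Y-bX-\xi'W^*$ are uncorrelated with $(P_A,X)$. Standardizing $W^*$ gives a model with the required properties and effect $b$. If $(A,B)\ne(Z,V)$, then $|B_Z|\ge1$. Lemma 1 then shows that $\Sigma^0_{AX,BU}$ is nonsingular, so $b\ne\beta$. ∎

**Proof of Theorem 2.** *Part i.* Call $(A,B)$ *revealing* if the minimum in Lemma 1 is below $\min(|A|,|B|)$. Suppose $|A|\le|B|$, the other case being symmetric. A revealing pair has $|A_Z|-|B_Z|\ge r+1$ or $|A_V|-|B_V|\ge r+1$. Each difference has mean at most one and is, up to a constant, a sum of at most $p$ independent terms of range one. By Hoeffding's inequality, a fixed pair is revealing with probability at most $2e^{-2r^2/p}$.

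If $(A,B)$ is valid, then $\Sigma^0_{AX,U}$ lies in the column space of $\Sigma_{AX,B}$ and $\Sigma_{AX,X}$ does not. So $\Sigma^0_{AX,BU}$ has neither full column rank nor full row rank, and $(AX,BU)$ is revealing.

Fix the procedure's coins and answer every test with "full rank". This fixes $q$ queries and one output, independently of the labels. If none of the corresponding $q+1$ pairs is revealing, the actual run almost surely follows this path and fails. A union bound completes the proof.

*Part ii.* Set one proxy aside if $p$ is odd. Assign the others to $A$ or $B$ by fair coins, and repeat until $|A|=|B|$ and $\Sigma_{AB}$ is singular.

The remaining group sizes have the same parity. Let $t\in\{r+1,r+2\}$ share it. By Lemma 1, a trial succeeds if $|A_Z|-|B_Z|=|B_V|-|A_V|=t$. A sum of $k\ge t$ random signs, with $k$ of this parity, equals $t$ with probability at least $e^{-t^2/k}/(k+1)$. This gives the stated bound on the expected number of trials.

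After a success, one group has more members in $A$ than in $B$, and the other has more in $B$. Call a proxy *misplaced* if it lies on the side where its group has fewer members. The rank equals $r$ plus the number of misplaced proxies. By Lemma 1, deleting a proxy lowers the rank exactly when it is misplaced. Adding $X$ or the spare proxy to $A$ raises the rank exactly when its group has fewer members in $A$. These at most $p+1$ tests give the two groups and show which contains $X$. ∎

### B.2 A deterministic guarantee

We use the following conditions on the inputs.

**(D1)** For some $0<\nu\le\delta$,
$$S=\Lambda\Lambda'+\Psi+E,\qquad x=\Lambda g+\psi_X+f_X,$$
$$y-\beta x=\Lambda a+\psi_U+f_U,\qquad q_Y-\beta q_X=g'a+f_0,$$
where $\|E\|_F\le\nu p$, $\|f_X\|,\|f_U\|\le\nu\sqrt p$ and $|f_0|\le\nu$.

**(D2)** $|Z|,|V|\ge\alpha p$. The matrix $\Psi$ is symmetric and vanishes on $Z\times V$, $\psi_X$ vanishes on $V$, and $\psi_U$ vanishes on $Z$. Also $\|\Psi\|\le\delta p$, $\|\psi_X\|\le\delta\sqrt p$, $\|g\|,\|a\|\le K$ and $\|g\|^2+1/K\le q_X\le K$.

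**(D3)** The singular values of $\Lambda$ lie in $[\sqrt p/K,K\sqrt p]$. For every $I\subset[p]$, $\|\Lambda_I\|\le K\{(|I|/p)^{1/4}+\delta\}\sqrt p$.

**(D4)** If $\psi$ is $0$, $\psi_X$, $\psi_U$ or a column of $\Psi$, then $\|\Lambda'\operatorname{sign}\psi\|\le\delta p$, and for all $h\ne0$ and $t\ge0$,
$$\#\{j:|\psi_j-\lambda_j'h|\le t\|h\|\}\le(Kt+\delta)p. \tag{6}$$

In this subsection $c$ and $C$ depend only on $\alpha$ and $K$, and not on $\delta$. We take $\delta$ small relative to them.

**Proposition 1.** *Under (D1)–(D4), $|\hat\beta-\beta|\le C\nu/\sqrt\delta$ with probability at least $1-Ce^{-cp}$ over the draws in Step 3.*

Let $|J|\ge\alpha p/8$. Call an $r$-dimensional subspace of $\mathbb R^J$ *close* if each of its elements has the form
$$w=\Lambda_Jh+z,\qquad \|z\|\le C\sqrt{\delta p}\,\|h\|. \tag{7}$$

**Lemma 2.** *Let $w$ belong to a close subspace of $\mathbb R^J$, and let $I\subset J$.*

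*a. If $|I|\ge\alpha p/8$, then $\|w_I\|_1\ge c\sqrt p\,\|w\|$, and the restriction of the subspace to $I$ is close.*

*b. $\|w_I\|\le C\{(|I|/p)^{1/4}+\sqrt\delta\}\|w\|$.*

*c. If $J=[p]$ and $\psi$ is as in (D4), then $|w'\operatorname{sign}\psi|\le C\sqrt{\delta p}\,\|w\|$.*

*d. Each $v\in\operatorname{col}(\Lambda_J)$ is within $C\sqrt\delta\,\|v\|$ of the subspace.*

*Further, if $|A|,|B|\ge\alpha p/8$, $L$ has rank at most $r$, and $\|L-\Lambda_A\Lambda_B'\|\le6\delta p$, then $L$ has rank $r$, $\|L^+\|\le C/p$, and its row and column spaces are close.*

*Proof.* Apply (6) with $\psi=0$ and $t=\alpha/(32K)$. At most $\alpha p/16$ indices are counted, so
$$\|\Lambda_Ih\|_1\ge cp\|h\|\quad\text{whenever }|I|\ge\alpha p/8. \tag{8}$$
Hence $\|w\|$ is of exact order $\sqrt p\,\|h\|$ in (7). Parts a, b and c follow from (8), (D3) and (D4) respectively, using $\|z\|_1\le\sqrt p\,\|z\|$. Part d holds because the largest principal angle between subspaces of equal dimension is symmetric.

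By (8) and Weyl's inequality, the $r$-th singular value of $L$ is at least $cp$. For $w\in\operatorname{col}(L)$, the identity $w=\Lambda_A\Lambda_B'L^+w+(L-\Lambda_A\Lambda_B')L^+w$ gives (7). Rows are treated in the same way. ∎

Given close subspaces $\mathcal C_1\subset\mathbb R^A$ and $\mathcal C_2\subset\mathbb R^B$, a *splitting* of $T$ is a decomposition $T=T_1+T_2$ with the columns of $T_1$ in $\mathcal C_1$ and the rows of $T_2$ in $\mathcal C_2$. Its *mass* is the sum of the Euclidean norms of those columns and rows.

**Lemma 3.** *Let $|A|,|B|\ge\alpha p$. If $T$ has a splitting, then it has one with mass at most $C\|T\|_1/\sqrt p$ and $\|T_1\|,\|T_2\|\le C\|T\|$.*

*Proof.* Take a splitting of least mass $m$, and put $t=\|T\|_1/\sqrt p$. We may assume $m>0$. Let $\theta\le\alpha/2$ and $s\ge1$ be constants chosen below. Call a row of $T_2$ or a column of $T_1$ *heavy* if its norm exceeds $m/(\theta p)$, and *light* otherwise. There are at most $\theta p$ heavy rows and at most $\theta p$ heavy columns.

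*Heavy rows and columns.* By Cauchy–Schwarz, the entries of $T_1$ in the heavy rows have absolute sum at most $\sqrt{\theta p}\,m$. Since $T_2=T-T_1$, Lemma 2a shows that the heavy rows of $T_2$ carry mass at most $C(t+\sqrt\theta\,m)$. The same bound holds for the heavy columns of $T_1$.

*The light block.* Let $T^\circ$ be the restriction of $T$ to light rows and light columns, and put $u=sm/(\theta p^{3/2})$. A light column of $T_1$ has at most $p/s^2$ entries above $u$ in absolute value. By Lemma 2b, these have norm at most $C(s^{-1/2}+\sqrt\delta)m/(\theta p)$. The same holds for light rows of $T_2$. So $T^\circ$ is the sum of a matrix with entries bounded by $2u$ and a matrix $D$ with
$$\|D\|_F\le C(s^{-1/2}+\sqrt\delta)\,m/(\theta\sqrt p).$$
Wherever $|T^\circ_{ij}|>4u$ we have $|T^\circ_{ij}|\le2|D_{ij}|$. Thus $\|T^\circ\|_F^2\le4u\|T\|_1+4\|D\|_F^2$, which gives
$$\sqrt p\,\|T^\circ\|_F\le2\sqrt{smt/\theta}+C(s^{-1/2}+\sqrt\delta)\,m/\theta. \tag{9}$$

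*A second splitting.* Let $\Pi$ send a vector to the element of $\mathcal C_1$ that fits it best in least squares on the light rows. By Lemma 2a, $\|\Pi v\|$ is at most $C$ times the norm of $v$ on the light rows. Put $N=\Pi T_2$, which has columns in $\mathcal C_1$ and rows in $\mathcal C_2$. Then
$$\tilde T_1=\Pi T=T_1+N,\qquad \tilde T_2=T-\Pi T=T_2-N$$
is a splitting with operator norms at most $C\|T\|$.

The light columns of $\tilde T_1$ have Frobenius norm at most $C\|T^\circ\|_F$. So does the light block of $\tilde T_2$, and therefore, by Lemma 2a, so do its entire light rows. These rows and columns carry mass at most $C\sqrt p\,\|T^\circ\|_F$.

Since $N$ depends only on the light rows of $T_2$, we have $\|N\|_F^2\le Cm^2/(\theta p)$. By Cauchy–Schwarz and Lemma 2b, the heavy rows and columns of $N$ carry mass at most
$$C\sqrt{\theta p}\,(\theta^{1/4}+\sqrt\delta)\|N\|_F\le C(\theta^{1/4}+\sqrt\delta)m.$$
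Combining these bounds with (9), the mass $\tilde m$ of the second splitting satisfies
$$m\le\tilde m\le C\{\theta^{1/4}+(s^{-1/2}+\sqrt\delta)/\theta\}m+C\sqrt{smt/\theta}+Ct.$$
Choose $\theta$ small and then $s$ large. For all small $\delta$, the first term on the right is at most $m/2$. It follows that $m\le Ct$, and hence $\tilde m\le Ct$. The second splitting has both required properties. ∎

Let $\Delta_\times$ denote the part of a matrix $\Delta$ on $(Z\times V)\cup(V\times Z)$.

**Lemma 4.** *Step 1 selects the correct $r$ and stops after at most $1+\sqrt p/\nu$ rounds. Its error $\Delta=L-\Lambda\Lambda'$ satisfies $\|\Delta\|\le6\delta p$ and*
$$\|\Delta_\times\|_1\le C\sqrt\delta\,\|\Delta\|_1+4\nu p^2. \tag{10}$$

*Proof.* Since $\|\Psi+E\|\le2\delta p$, the selected rank is correct and initially $\|S-L\|\le2\delta p$. The initial value of $\|S-L\|_1$ is at most $2\delta p^{5/2}$, which bounds the number of rounds.

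Suppose that the current $L$ has rank $r$ and $\|S-L\|\le4\delta p$, so that Lemma 2 applies. For feasible $(T_1,T_2)$, the matrix $L_{\rm new}=(L+T_2)L^+(L+T_1)$ has rank at most $r$. Also $\|T_2L^+T_1\|\le C\delta^{4/3}p\le\delta p$. Hence $L_{\rm new}$ inherits both properties. Applying Lemma 2a to each row of $T_2$ gives $\|T_2L^+T_1\|_1\le C\delta^{2/3}\|T_2\|_1$. So $\|S-L_{\rm new}\|_1$ is at most the objective (5).

The matrix $-\Delta=-L+\Lambda\Lambda'$ has a splitting for $\operatorname{col}(L)$ and $\operatorname{col}(\Lambda)$. Let $T_1+\bar T_2$ be the one given by Lemma 3. Obtain $T_2$ by projecting the rows of $\bar T_2$ on $\operatorname{row}(L)$. By Lemmas 2d and 3,
$$\|\bar T_2-T_2\|\le C\delta^{3/2}p,\qquad \|\bar T_2-T_2\|_1\le C\sqrt\delta\,\|\Delta\|_1,\qquad \|T_2\|_1\le C\|\Delta\|_1,$$
and $\|T_1\|,\|T_2\|\le C\delta p$. Since $S-L-T_1-T_2=\Psi+E+\bar T_2-T_2$, this pair is strictly feasible. Its objective is at most $\|\Psi\|_1+\nu p^2+C\sqrt\delta\,\|\Delta\|_1$. Allowing for the optimization error and the stopping rule, the final $L$ satisfies
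$$\|S-L\|_1\le\|\Psi\|_1+3\nu p^2+C\sqrt\delta\,\|\Delta\|_1.$$
In the other direction, $\Psi$ vanishes between the groups, so
$$\|S-L\|_1\ge\|\Psi\|_1-\langle\operatorname{sign}\Psi,\Delta\rangle+\|\Delta_\times\|_1-\nu p^2.$$
Lemma 2c, applied to the columns of $T_1$ and the rows of $\bar T_2$, bounds the inner product by $C\sqrt\delta\,\|\Delta\|_1$. This proves (10). ∎

**Lemma 5.** *If no set passes in Step 2, then $\|\Delta\|_1\le C\nu p^2/\sqrt\delta$. Otherwise the selected $(A,B)$ differs from $(Z,V)$ or from $(V,Z)$ in at most $C\eta p$ labels.*

*Proof.* *The form of the error.* Write $L=FG'$ with $F'F=pI$, and let $F_i'$ and $G_j'$ be the rows. Put $\rho=\|\Delta_\times\|_1/p^2$. Every splitting of $\Delta_{ZV}$ for $\operatorname{col}(F_Z)$ and $\operatorname{col}(\Lambda_V)$ has the form
$$F_Z(G_V'-H_1\Lambda_V')+(F_ZH_1-\Lambda_Z)\Lambda_V'$$
for an $r\times r$ matrix $H_1$. Lemmas 2a and 3 therefore give an $H_1$ with
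$$\sum_{j\in V}\|G_j-H_1\lambda_j\|+\sum_{i\in Z}\|\lambda_i-H_1'F_i\|\le C\rho p.$$
Likewise there is an $H_2$ for which this holds with $Z$ and $V$ exchanged. Put $H=H_2-H_1$. For $i,j\in Z$,
$$\Delta_{ij}=F_i'H\lambda_j+F_i'(G_j-H_2\lambda_j)-(\lambda_i-H_1'F_i)'\lambda_j.$$
The analogous identity on $V\times V$ has $-H$ in place of $H$. Define $\Delta^0_{ij}$ as $F_i'H\lambda_j$ on $Z\times Z$, its negative on $V\times V$, and zero elsewhere. Then
$$\|\Delta-\Delta^0\|_1\le C\rho p^2,\qquad \|\Delta^0\|_1\le C\|H\|_Fp^2.$$
Put $M=\max(\|H\|_F,\nu/\sqrt\delta)$. Substitution in (10) gives $\rho\le C\sqrt\delta\,M$. Hence
$$\|\Delta\|_1\le CMp^2,\qquad \|(S-L)-(\Psi-\Delta^0)\|_1\le C\sqrt\delta\,Mp^2. \tag{11}$$

*Between groups.* Let $\tau=\delta^{1/4}M$, which is an admissible threshold. By (11), $S-L$ is within $\tau$ of $\Psi-\Delta^0$ in all but $C\delta^{1/4}p^2$ entries. In particular, $G_\tau$ contains at most $C\delta^{1/4}p^2$ pairs from different groups.

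*Within groups.* Suppose $M=\|H\|_F$. Let $I=\{i:\|H'F_i\|<\delta^{1/8}M\}$ have $\theta p$ elements. If $\theta\ge4\delta$, apply (6) with $\psi=0$ and $t=\theta/(4K)$. Together with (7), this shows that the least singular value of $F_I$ is at least $(c\theta^{3/2}-C\sqrt\delta)\sqrt p$. But $\|F_IH\|_F\le\delta^{1/8}M\sqrt p$. So in all cases $\theta\le C\delta^{1/12}$.

For $i\notin I$, apply (6) with column $i$ of $\Psi$ and $h=\pm H'F_i$. At most $C\delta^{1/8}p$ indices $j$ in the group of $i$ have $|\Psi_{ij}-\Delta^0_{ij}|\le2\tau$. Thus $G_\tau$ differs from $(Z\times Z)\cup(V\times V)$ in at most $C\delta^{1/12}p^2$ pairs. Some row has at most $C\delta^{1/12}p$ discrepancies, and this row shows that $G_\tau$ passes.

*Conclusion.* If no set passes, then $M=\nu/\sqrt\delta$, and (11) gives the first claim.

Otherwise the selected set is contained in $G_\tau$, because either $G_\tau$ passes or $\tau$ is the lowest admissible threshold. It therefore contains at most $C\delta^{1/4}p^2$ pairs from different groups, and so
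$$|A_Z||A_V|+|B_Z||B_V|\le\eta p^2.$$
As $|A|,|B|\ge\alpha p/2$, the minority in each has at most $4\eta p/\alpha$ members. The two majorities come from different groups, because each group has at least $\alpha p$ members. ∎

In Step 3, let $A^\circ$ and $B^\circ$ be the surviving members of the two majorities. A superscript $\circ$ on a matrix now denotes restriction to $A^\circ\times B^\circ$.

**Lemma 6.** *With probability at least $1-Ce^{-cp}$, Step 3 stops with $|A^\circ|,|B^\circ|\ge\alpha p/4$, $\|L-\Lambda_A\Lambda_B'\|\le4\delta p$ and $\|L^\circ-(\Lambda\Lambda')^\circ\|_1\le9\nu p^2$.*

*Proof.* The first two bounds hold throughout the first $\alpha p/8$ rounds. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections on the restrictions of $\operatorname{col}(L)$ to $A^\circ$ and of $\operatorname{row}(L)$ to $B^\circ$.

An orthonormal basis $Q$ of $\operatorname{col}(L)$ satisfies $Q'R=0$. By Lemma 2b, its rows outside $A^\circ$ have operator norm at most $C\eta^{1/4}$. Hence $\|\Pi_1R^\circ\|_F\le C\eta^{1/4}\|R\|_F$. The same bound holds for $R^\circ\Pi_2$.

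Since $\Psi^\circ=0$, the rows of $(I-\Pi_1)(R^\circ-E^\circ)$ lie in $\operatorname{col}(\Lambda_{B^\circ})$. By Lemma 2d,
$$\|(I-\Pi_1)R^\circ(I-\Pi_2)\|_F\le C\sqrt\delta\,(\|R\|_F+\nu p)+\nu p.$$
Together these bounds give $\|R^\circ\|_F\le\|R\|_F/4+2\nu p$.

If the step does not stop, then $\|R^\circ\|_F\le\|R\|_F/2$. It therefore deletes a minority member with conditional probability at least $3/4$. There are only $C\eta p$ minority members. A binomial tail bound shows that the step stops within $\alpha p/8$ rounds with the stated probability. At that point $\|L^\circ-(\Lambda\Lambda')^\circ\|_F\le\|R\|_F+\|E\|_F\le9\nu p$. ∎

**Proof of Proposition 1.** Put $\bar\nu=\nu/\sqrt\delta\le\sqrt\delta$. If Step 3 was skipped, put $A^\circ=B^\circ=[p]$. By Lemmas 4–6, in either case and in either orientation,
$$\|L-\Lambda_A\Lambda_B'\|\le6\delta p,\qquad \|L^\circ-(\Lambda\Lambda')^\circ\|_1\le C\bar\nu p^2,$$
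and $|A\setminus A^\circ|,|B\setminus B^\circ|\le C\eta p$. Call an orientation *correct* if Step 3 was skipped, or if $A^\circ\subset Z$ and $B^\circ\subset V$. At least one orientation is correct.

*Reference fits.* By (8) and duality, there are $\mu$ supported on $A^\circ$ and $\xi$ supported on $B^\circ$, with entries bounded by $C/p$, such that $\Lambda_A'\mu=g$ and $\Lambda_B'\xi=a$. Put $x^*=L'\mu$ and $y^*=L\xi$. Then
$$\|(x^*-\Lambda_Bg)_{B^\circ}\|_1\le C\bar\nu p,\qquad \|(y^*-\Lambda_Aa)_{A^\circ}\|_1\le C\bar\nu p,\qquad |x^{*\prime}L^+y^*-g'a|\le C\bar\nu. \tag{12}$$

*The first fit.* Put $w=\hat x-x^*$. On $B^\circ$ the residual is $\psi_X+f-w$, where $\|f\|_1\le C\bar\nu p$. We prove two claims.

(i) *In a correct orientation, $\|w\|\le C\bar\nu\sqrt p$ and the score is at most $C\bar\nu$.* Optimality of $\hat x$ gives
$$\|w_{B^\circ\cap V}\|_1\le|w_{B^\circ}'(\operatorname{sign}\psi_X)_{B^\circ}|+\|w_{B\setminus B^\circ}\|_1+2\|f\|_1.$$
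The left side is at least $c\sqrt p\,\|w\|$. The first term on the right is zero if $B^\circ\subset V$. If $B^\circ=[p]$, it is at most $C\sqrt{\delta p}\,\|w\|$ by Lemma 2c. The second term is at most $C\sqrt{\eta p}\,\|w\|$. This bounds $\|w\|$. The residuals on $B^\circ\cap V$ then have absolute sum at most $C\bar\nu p$. There are at least $\alpha p/4$ of them, which bounds the score.

(ii) *In any orientation, a score of at most $C\bar\nu$ implies $\|w\|\le C\bar\nu\sqrt p$.* Write $w=\Lambda_Bh+z$ as in (7). Start from the $\lceil\alpha p/6\rceil$ smallest residuals. Discard the indices outside $B^\circ$, and use Markov's inequality to discard those where $f$ or $z$ is large. At least $\alpha p/8$ indices remain, and they satisfy
$$|\psi_{X,j}-\lambda_j'h|\le C(\bar\nu+\sqrt\delta\,\|h\|).$$
By (6), $\|h\|\le C\bar\nu$.

*The second fit.* Suppose $\|\hat x-x^*\|\le C\bar\nu\sqrt p$. By (12) and (D1), $|b(y^*)-\beta|\le C\bar\nu$. The residual at $y^*$ therefore equals $\psi_U+f$ on $A^\circ$, for another $f$ with $\|f\|_1\le C\bar\nu p$.

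Moving from $y^*$ to $y^*+v$, with $v\in\operatorname{col}(L)$, subtracts
$$\tilde v=v-x_A\,\hat x'L^+v/q_X$$
from the residual. Write $v=\Lambda_Ah+z$ as in (7). Since $x^{*\prime}L^+v=\mu'v$, we have $|\hat x'L^+v-g'h|\le C\sqrt\delta\,\|h\|$. Also $\|x_A-\Lambda_Ag\|\le2\delta\sqrt p$. Hence
$$\|\tilde v-\Lambda_A(I-gg'/q_X)h\|\le C\sqrt{\delta p}\,\|h\|.$$
The eigenvalues of $I-gg'/q_X$ lie in $[K^{-2},1]$. So the vectors $\tilde v$ form a close subspace, and $\|v\|\le C\|\tilde v\|$. Claims (i) and (ii) now apply to the second fit, with $(\tilde v,\psi_U,A,Z)$ in place of $(w,\psi_X,B,V)$. Whenever either applies, $|b(\hat y)-\beta|\le C\bar\nu$.

By (i), a correct orientation has both scores at most $C\bar\nu$. So does the selected orientation. Applying (ii) to its two fits in turn proves the proposition. ∎

### B.3 Proof of Theorem 3

**The loadings.** Let $\psi_X=\operatorname{Cov}(e_P,e_X)$ and $\psi_U=\operatorname{Cov}(e_P,e_U)$. Fix any small $\delta_0>0$. We show that, if $r/p$ is small enough, (D3) and (D4) hold with probability at least $1-Ce^{-cp}$, with $\delta_0$ in place of $\delta$ and a constant $K_0=K_0(K)$ in place of $K$.

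The bounds on the singular values are standard. For fixed $I$,
$$\Pr\{\|\Lambda_I\|>\sqrt K(\sqrt{|I|}+\sqrt r+u)\}\le e^{-u^2/2}.$$
Taking $u^2=2|I|\log(ep/|I|)+\delta_0^2p$ and summing over $I$ gives (D3).

Each $\psi$ in (D4) is fixed. So $\Lambda'\operatorname{sign}\psi$ is centered Gaussian in $\mathbb R^r$ with covariance at most $KpI$, and its norm exceeds $\delta_0p$ with exponentially small probability.

Each event counted in (6) has probability at most $\sqrt K\,t$. It states that $(\psi_j,\lambda_j)$ lies in an intersection of two halfspaces, and these sets form a class of VC dimension $O(r)$. The expected supremum of the centered counts is therefore $O(\sqrt{rp})$. This is Theorem 8.3.23 of Vershynin (2018), whose proof uses only independence of the points. By the bounded differences inequality, the supremum exceeds $\delta_0p$ with exponentially small probability. A union bound over the $p+3$ vectors gives (D4).

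**Part i.** (D1) holds with no noise. Since $\Omega$ is positive semidefinite, $\|\psi_X\|^2\le\|\Psi\|\operatorname{Var}(e_X)$. So (D2) holds for small $c$, after enlarging $K$. Proposition 1 applies.

**Part ii.** Let $\mathbf W$ and $\mathbf e$ be the data matrices of the confounders and the errors. Put $Q=\mathbf W(\mathbf W'\mathbf W)^{-1/2}$ and $M=(\mathbf W'\mathbf W/n)^{1/2}$. As $r\le cn$, the eigenvalues of $M$ lie in $[1/2,2]$ with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1).

Let $\bar\Lambda$ stack $\Lambda$, $g'$ and $a'$. The sample second moment matrix of $(P,X,U)$ is exactly
$$\tilde\Lambda\tilde\Lambda'+\mathbf e'(I-QQ')\mathbf e/n,\qquad \tilde\Lambda=\bar\Lambda M+\mathbf e'Q/\sqrt n.$$
Given $\mathbf W$, the second term has mean $(1-r/n)\Omega$. Its $(i,j)$ entry has variance at most $2(\mathbb Ee_i^4\,\mathbb Ee_j^4)^{1/2}/n$, because $\|I-QQ'\|_F^2\le n$. By Markov's inequality, with probability at least $1-\varepsilon/2$, (D1) holds with loadings $\tilde\Lambda$ and error covariance $(1-r/n)\Omega$, and the $(X,X)$ entry is within $\nu$ of its mean.

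Row $j$ of $\mathbf e'Q/\sqrt n$ has expected squared norm $r\operatorname{Var}(e_j)/n$. Recall that $\sigma^2r\le c\varepsilon n$. For small $c$, with probability at least $1-\varepsilon/2$, the proxy rows form a matrix $N$ with $\|N\|\le\delta_0\sqrt p$, and the other two rows have norm at most one. On these events (D2) holds with a larger $K$.

It remains to check (D3) and (D4) for $\Lambda M+N$. Multiplying $\psi$ by $1-r/n$ affects neither condition. The norm bounds follow from the triangle inequality. For (6), at most $\delta_0p$ entries of $Nh$ exceed $\sqrt{\delta_0}\|h\|$ in absolute value. Every other counted index has
$$|\psi_j-\lambda_j'Mh|\le2(t+\sqrt{\delta_0})\|Mh\|.$$
The count is thus at most $(2K_0t+2K_0\sqrt{\delta_0}+2\delta_0)p$.

The enlarged $K$ does not depend on $\delta_0$. We may therefore choose $\delta$ as Proposition 1 requires, then $\delta_0$ small relative to $\delta$, and then $c$. Proposition 1 gives the result.

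**Running time.** Step 1 solves $O(\sqrt p/\nu)$ convex programs. Each is a bounded, strictly feasible semidefinite program of polynomial size, solved to additive accuracy $\nu p^2$. Step 2 examines $O(p^3)$ candidates. Step 3 computes at most $p$ singular value decompositions, and Step 4 solves four linear programs. ∎
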